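# Intractable Value Priors: Limits of Posterior-Mean Policy Optimisation in Deterministic MDPs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Offline reinforcement learning, Bayesian inference, computational complexity.

## Summary

The conservative value prior framework scores a policy by placing a prior on its action-values, conditioning on the observed Bellman equations and averaging the posterior mean. We ask whether this score can be maximised over deterministic policies in finite deterministic environments. With observation noise, the problem is NP-hard for every non-degenerate i.i.d. prior with a finite mean. Without noise, we obtain a dichotomy for a broad class of densities. For conservative Gaussian priors with a small noise-to-prior variance ratio, we give nearly matching upper and lower bounds on the error achievable in polynomial time.

## Contribution(s)

1. For every i.i.d. prior with a finite mean, other than a point mass, and every positive noise level, we prove that maximising the posterior mean to within some constant is NP-hard. This holds with two actions and the whole MDP in the dataset.
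   **Context:** Valdettaro, Li & Faisal analyse evaluation and a single greedy step. Hardness results for multi-model MDPs (Steimle et al., 2021) need uncertainty about the MDP, supplied in the input.
2. For noise-free inference with a bounded, finite-mean density that is positive on an interval covering the value range, we prove a dichotomy. Either the prior only supplies terminal payoffs to an ordinary MDP, or the problem is NP-hard.
   **Context:** Uniform priors are on the tractable side. Gaussian, truncated Gaussian, Laplace and exponential priors are on the hard side.
3. For Gaussian priors with non-positive mean and a small noise-to-prior variance ratio, we determine the worst-case bias and the best polynomial-time error up to a factor $n^{\delta}$, where $n$ counts the observed state-actions.
   **Context:** Valdettaro, Li & Faisal show that some large prior variance gives accurate values on supported state-actions. We show that the required variance is linear in $n$.

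## Abstract

Conservative value priors cast offline reinforcement learning as the maximisation of a posterior mean of action-values. We establish the limits of this approach for deterministic policies in finite deterministic MDPs with a fixed discount factor. With Gaussian observation noise, maximisation to within some constant is NP-hard for every i.i.d. prior that has a finite mean and is not a point mass, even when every transition is observed. Without noise, take a bounded, continuous, unimodal density with finite mean on an interval covering the value range. The problem is NP-hard unless the density is constant on all two-step Bellman backups of that interval, in which case it reduces to ordinary planning. Finally, take values in $[0,1]$, a Gaussian prior with mean $\mu\le0$, noise-to-prior variance ratio $\lambda$ and $n$ observed state-actions. Ignoring the prior solves the problem to within $O((1-\mu)\min\{\lambda n,\sqrt{\lambda n}\})$ on complete data, and any policy solves it to within $O((1-\mu)\sqrt n)$ on arbitrary data. For every $\delta>0$ and all sufficiently small $\lambda>0$, improving either bound by a factor $n^{\delta}$ is NP-hard when repeated transitions may weight the objective.

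## 1 Introduction

An offline agent must avoid actions whose consequences the data do not reveal. Valdettaro, Li & Faisal (hereafter VLF) obtain this caution from Bayesian decision theory. They give the action-values of each policy a prior with a low mean, condition on the observed Bellman equations, and seek the policy with the largest posterior mean. In finite deterministic environments, they prove that a sufficiently low and wide Gaussian prior ranks supported state-actions above unsupported ones and evaluates the supported ones accurately. They search for the policy by gradient ascent.

This leaves open whether the desired policy can be found efficiently. The prospects look good. Evaluating a policy takes one linear solve, and planning in a deterministic MDP is easy.

We show that the search is NP-hard, and that with observation noise no other non-degenerate i.i.d. prior helps. The reason is that evidence travels in both directions along a transition. Each state-action that leads to a state $s$ has its own prior factor, and the Bellman equation turns that factor into evidence about the value of $s$. The true value of $s$ depends on what the policy does afterwards. Its posterior mean also depends on how many other states the policy sends to $s$. Decisions that never occur on the same trajectory therefore interact, and the interaction can encode Max-Cut.

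We first prove hardness for general i.i.d. priors under observation noise (Section 4). We then classify priors in the noise-free model, where a narrow tractable class appears (Section 5). Finally, we determine the size of the effect for conservative Gaussian priors (Section 6).

## 2 Related Work

**Bayesian inference on values.** Gaussian process temporal-difference learning is due to Engel et al. (2003; 2005). Valdettaro & Faisal (2024a) and VLF combine it with conservative priors and use the posterior mean as an offline objective. We take the model, the transition graph and the ridge form of the Gaussian posterior mean from VLF. Their Appendix B already expresses an unsupported value through sums over its whole graph component, which is the dependence we exploit. Ho et al. (2026) study a different object, a single posterior over the optimal action-value function. We know of no earlier complexity lower bound for VLF's objective.

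**Hardness of planning under uncertainty.** A known MDP can be solved in polynomial time (Papadimitriou & Tsitsiklis, 1987). Optimising memoryless policies under partial observability is NP-hard (Littman, 1994), as is optimising the average value over a list of MDPs (Steimle et al., 2021). Those reductions encode the instance in what the agent does not know. Our first reduction uses one fixed prior and a fully observed deterministic MDP. For priors on transition probabilities, Valdettaro & Faisal (2024b) give a gradient method for the posterior expected value.

**Bellman residual minimisation.** That residual methods pass information from predecessors to successors has been known since Baird (1995). Xiao et al. (2022) study their minimum-norm solutions. With linear features, minimising the optimality residual is NP-hard (Petrik & Zilberstein, 2011), and approximate value iteration can lack a fixed point (de Farias & Van Roy, 2000). Our lower bounds need no function approximation.

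## 3 Problem Setting and Probabilistic Model

**Setting and notation.** Fix a rational discount factor $\gamma\in(0,1)$ and put $H=1/(1-\gamma)$. The MDP is finite and deterministic, with state-action set $X=\mathcal S\times\mathcal A$. Rewards are rational and lie in $[0,1-\gamma]$, so true values $Q^\pi$ lie in $[0,1]$. This is VLF's reward preprocessing followed by a rescaling. All policies are deterministic.

A dataset $\mathcal D$ is a list of transitions. Let $O\subseteq X$ be the set of observed state-actions, or *pairs*, and let $n=|O|$. A pair $x\in O$ has reward $r(x)$, next state $s'(x)$ and successor $x^\pi=(s'(x),\pi(s'(x)))$. The dataset is *complete* if $O=X$, and *simple* if no transition is repeated.

**Probabilistic model.** Under the prior, the values $Q(x)$ are i.i.d. with a law $\nu$ of finite mean. For noise level $\sigma>0$, put $\varphi(t)=e^{-t^2/2\sigma^2}$. The posterior for policy $\pi$ is proportional to

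$$\prod_{x\in O}\varphi\big(Q(x)-r(x)-\gamma Q(x^\pi)\big)\prod_{x\in X}\nu(dQ(x)).\tag{1}$$

Write $\hat Q^\pi$ for its mean. The objective is

$$J(\pi)=\sum_s\rho(s)\,\hat Q^\pi(s,\pi(s)),\tag{2}$$

where $\rho$ is the empirical distribution of the starting states of the transitions in $\mathcal D$. Following VLF's Eq. (2) and Appendix B, repeated transitions count towards $\rho$ but enter the likelihood once.

To *maximise $J$ to within $\varepsilon$* is to output a policy with $J(\pi)\ge\max J-\varepsilon$. We call this NP-hard if a polynomial-time algorithm for it would imply P = NP.

**Supported state-actions.** The *transition graph* has an edge $x\to x^\pi$ for each $x\in O$. The posterior factorises over its connected components. A component either contains a cycle, and its pairs are then *supported*, or it is a tree directed towards an unobserved pair, its *sink*. In a tree whose sink has value $q$, the Bellman equations give

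$$Q(x)=R(x)+\gamma^{d(x)}q.$$

Here $d(x)$ is the distance to the sink and $R(x)\in[0,1-\gamma^{d(x)}]$ is the discounted reward collected on the way.

**Noise-free inference.** Call a density $p$ *admissible* if it is bounded, has finite mean, is positive on an open interval $I\supseteq(0,1)$, and vanishes outside $I$. For $\sigma=0$, supported pairs take their true values. On a tree component $T$, we restrict the prior density to the line of solutions, so the sink value has density proportional to

$$\prod_{x\in T}p\big(R(x)+\gamma^{d(x)}q\big).\tag{3}$$

All factors are positive for $q\in I$, because each argument is a convex combination of $q$, with positive weight, and a point of $[0,1]$. For a Gaussian prior, the resulting mean is the solution of the Bellman equations nearest to the prior mean. This is the $\sigma\to0$ limit analysed by VLF.

## 4 Value Priors with Observation Noise

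**Theorem 1.** *Let $\sigma>0$, and let $\nu$ have a finite mean and not be a point mass. There is an $\varepsilon=\varepsilon(\nu,\sigma,\gamma)>0$ such that maximising $J$ to within $\varepsilon$ is NP-hard, even on complete, simple datasets with two actions.*

The prior may be discrete or continuous, bounded or heavy-tailed, conservative or optimistic. On a complete dataset every pair is supported, so missing data play no part.

The conclusion carries over to the kernel used in VLF's exact-inference experiments.

**Corollary 2.** *Fix $\sigma>0$ and a Gaussian process prior with constant mean and a product RBF kernel. For some $\varepsilon>0$, maximising $J$ to within $\varepsilon$ is NP-hard on complete, simple datasets whose states and two actions are given points of the real line.*

**Idea of the proofs.** Each vertex of a graph gets a *switch* state, which sends its predecessors to one of two *hubs*. This changes the posterior at the chosen hub. Each edge gets two *reader* states, each choosing between a hub at one endpoint and a hub at the other. Both readers can reach the more valuable kind of hub exactly when the two switches disagree. Appendix B gives this reduction. Appendix C shows that, for every prior, some set of predecessors has a non-zero effect.

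## 5 Value Priors without Observation Noise

Without noise, some priors do escape. Define an estimate that uses only the transitions entering $s$:

$$m(s)=\frac{\int q\,p(q)\prod_{x\in O:\,s'(x)=s}p(r(x)+\gamma q)\,dq}{\int p(q)\prod_{x\in O:\,s'(x)=s}p(r(x)+\gamma q)\,dq}.$$

It does not depend on the policy.

**Definition 1.** *An admissible density is* inert *if, for every dataset and policy, $\hat Q^\pi(s,\pi(s))=m(s)$ whenever $(s,\pi(s))$ is unobserved.*

**Theorem 3.** *Let $\sigma=0$ and let $p$ be admissible.*

*(i) If $p$ is inert, then $J$ is the $\rho$-weighted value of the ordinary MDP in which an unobserved action at $s$ ends the episode with payoff $m(s)$. Given the numbers $m(s)$ to within $\varepsilon/2$, one can maximise $J$ to within $\varepsilon$ in polynomial time.*

*(ii) If $p$ is not inert, then for some $\varepsilon>0$, maximising $J$ to within $\varepsilon$ is NP-hard on simple datasets with two actions.*

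*(iii) If $p$ is continuous and unimodal on $I$, then it is inert if and only if it is constant on $[0,1-\gamma^2]+\gamma^2I$.*

The proof is in Appendix D. An integrable density cannot be a positive constant on an unbounded interval. Hence every prior covered by (iii) with unbounded support is hard, including the Gaussian, Laplace and exponential priors. Truncating a Gaussian does not help.

**Choosing a tractable prior.** For $\mu\le0$, the uniform density on $(2\mu-1,1)$ is inert, with $m(s)=\mu$. It gives exact values on supported pairs and $R(x)+\gamma^{d(x)}\mu$ elsewhere. If $\mu<-\gamma^{-n}$, all the latter values are negative. With $\sigma=0$, this prior therefore keeps both of VLF's guarantees and can be optimised exactly in polynomial time. By Theorem 1, any positive noise level makes it NP-hard again.

## 6 Conservative Gaussian Priors

The constants $\varepsilon$ above may be small. We now find the true scale for the prior $\mathcal N(\mu,\sigma_Q^2)$ with $\mu\le0$. Put

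$$\lambda=\sigma^2/\sigma_Q^2,\qquad B=1-\mu,\qquad b(t)=\min\{t,\sqrt t\}.$$

In this section and Appendix E, the positive constants $c,C,\lambda_1,n_0$ depend only on $\gamma$, and $c,C$ may change from line to line.

**Theorem 4.** *For every $\lambda\ge0$, dataset and policy,*

$$0\le Q^\pi(x)-\hat Q^\pi(x)\le\begin{cases}BH^2\,b(\lambda n)&\text{if }x\text{ is supported},\\ B\sqrt{n+1}&\text{otherwise.}\end{cases}$$

*Conversely, let $0<\lambda\le\lambda_1$ and $n\ge n_0$. Among simple datasets with at most $n$ observed pairs, the bias can reach*

$$\frac{cB\,b(t)}{(2+t)^{C\sqrt\lambda}\log(2+t)},\tag{4}$$

*with $t=\lambda n$ at a pair of a complete dataset, and with $t=n$ at an unsupported pair.*

The upper bounds give two algorithms that perform no inference. On complete data, an optimal policy of the observed MDP maximises $J$ to within $BH^2b(\lambda n)$. On arbitrary data, every policy maximises $J$ to within $1+B\sqrt{n+1}$. Both guarantees are nearly the best possible.

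**Theorem 5.** *For every $\delta>0$ there is a $\lambda_0=\lambda_0(\delta,\gamma)>0$ with the following property. Let $\mu=\mu(n)\le0$ be arbitrary, and let $\lambda=\lambda(n)\in(0,\lambda_0]$ be rational and computable in time polynomial in $n$. On two-action datasets with repeated transitions allowed, it is NP-hard to maximise $J$*

*(i) to within $B\,b(\lambda n)\,n^{-\delta}$ on complete datasets;*

*(ii) to within $B\,n^{1/2-\delta}$ on arbitrary datasets. Here $\lambda=0$ is also allowed.*

The same construction makes VLF's Corollary 2 sharp, and shows what can go wrong apart from running time.

**Corollary 6.**

*(i) Let $\sigma>0$, $0<\varepsilon\le1$ and $n\ge n_0$. Consider the smallest $\sigma_0^2$ such that every $\sigma_Q^2>\sigma_0^2$ gives error at most $\varepsilon$ on supported pairs, for all policies and all datasets with at most $n$ observed pairs. Then $\sigma_0^2=\Theta(\sigma^2Bn/\varepsilon)$, with constants depending only on $\gamma$.*

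*(ii) Let $\mu=0$ and $C/n\le\lambda\le\lambda_1$. On some complete dataset with at most $n$ pairs, every maximiser of $J$ takes an action of true value $0$ at a state that offers an action of true value $1$.*

*(iii) Let $0<\lambda\le\lambda_1$. On some complete dataset of constant size, no policy is greedy with respect to its own posterior mean. Repeated greedy improvement therefore cycles.*

All three results are proved in Appendix E.

## 7 Discussion and Limitations

For conservative Gaussian priors on complete data, the relevant quantity is $\lambda n$. When $B\lambda n$ is small, the Bayesian objective is close to the ordinary one. When $\lambda n$ is large, the objective can prefer the worst action to the best. In both regimes, for small $\lambda$, no efficient method has a worst-case guarantee much better than that of ignoring the prior, unless P = NP.

These are worst-case statements about the objective (2). Control itself is easy in our instances, and the results do not contradict VLF's experiments. Their deep variant trains with target networks, and our theorems do not cover that procedure. We treat deterministic policies only, as VLF's analysis does. Theorem 5 uses repeated transitions to weight the objective, whereas Theorems 1 and 3 do not. We leave open the classification of correlated priors, the removal of the factor $n^\delta$, and the sharp rates for large $\lambda$.

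## Broader Impact Statement

This work is theoretical. It shows that a posterior mean under a value prior can change substantially when transitions with no bearing on the true value are added. This matters wherever such estimates inform high-stakes decisions.

## References

P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237:123–134, 2000.

L. Baird. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.

P. Berman and M. Karpinski. On some tighter inapproximability results. *ICALP*, 1999.

D. P. de Farias and B. Van Roy. On the existence of fixed points for approximate value iteration and temporal-difference learning. *Journal of Optimization Theory and Applications*, 105(3), 2000.

Y. Engel, S. Mannor, and R. Meir. Bayes meets Bellman: The Gaussian process approach to temporal difference learning. *ICML*, 2003.

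Y. Engel, S. Mannor, and R. Meir. Reinforcement learning with Gaussian processes. *ICML*, 2005.

C. W. Ho, S. S. Singh, and J. Guo. Bayesian learning for the stochastic shortest path problem. arXiv:2606.04845, 2026.

M. L. Littman. Memoryless policies: Theoretical limitations and practical results. *From Animals to Animats 3*, 1994.

C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3), 1987.

M. Petrik and S. Zilberstein. Robust approximate bilinear programming for value function approximation. *Journal of Machine Learning Research*, 12, 2011.

L. N. Steimle, D. L. Kaufman, and B. T. Denton. Multi-model Markov decision processes. *IISE Transactions*, 53(10), 2021.

F. Valdettaro and A. A. Faisal. Towards offline reinforcement learning with pessimistic value priors. *Epistemic Uncertainty in Artificial Intelligence*, pp. 89–100, 2024a.

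F. Valdettaro and A. A. Faisal. Offline Bayesian aleatoric and epistemic uncertainty quantification and posterior value optimisation in finite-state MDPs. *UAI*, 2024b.

F. Valdettaro, Y. Li, and A. A. Faisal. Conservative value priors: A Bayesian path to offline reinforcement learning. (Cited as VLF.)

C. Xiao, B. Dai, J. Mei, O. Ramirez, R. Gummadi, C. Harris, and D. Schuurmans. Understanding and leveraging overparameterization in recursive value estimation. *ICLR*, 2022.

# Supplementary Materials

## A Notation

| Symbol | Meaning |
|---|---|
| $O$, $n$ | Observed pairs and their number |
| $x^\pi$ | Successor of pair $x$ under $\pi$ |
| $\nu$, $p$, $I$ | Prior law, its density, and the interval where $p>0$ |
| $\hat Q^\pi$, $J$ | Posterior mean and objective |
| $\lambda$, $B$, $H$, $b(t)$ | $\sigma^2/\sigma_Q^2$, $\;1-\mu$, $\;1/(1-\gamma)$, $\;\min\{t,\sqrt t\}$ |
| $\alpha_0,\alpha_1$ | Posterior mean of a reader pair in an unloaded or loaded component |
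| $\Delta$ | The gap $\lvert\alpha_1-\alpha_0\rvert$ |

## B The Reduction

We use one external hardness result. There is an $\eta>0$ such that, given a 3-regular graph, it is NP-hard to find a cut of size at least $1-\eta$ times the maximum (Berman & Karpinski, 1999; Alimonti & Kann, 2000).

**Construction.** Let $\mathcal A=\{0,1\}$. A state is *neutral* if its two actions are both unobserved, or are both observed with the same reward and next state. A *gadget* consists of the following.

- A *base*: a finite tree of neutral states leading to a root, called the hub. The hub is either *absorbing* (both actions loop with the same reward) or *hanging* (both are unobserved). One state of the base is its *port*.
- A *load*: a finite forest of neutral states, whose roots will lead to a switch.
- A switch reward and a reader reward.

Given a 3-regular graph with $N$ vertices, build a dataset as follows.

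- For each vertex $v$, take two copies of the base, with hubs $h_v^0$ and $h_v^1$. Add a switch $y_v$ whose action $i$ leads to the port of copy $i$. Add a copy of the load leading to $y_v$.
- For each edge $uv$ and each $i\in\{0,1\}$, add a reader whose two actions lead to $h_u^i$ and $h_v^i$. No transition enters a reader.

Fix any policy. The component of the pair chosen at $h_v^i$ consists of that pair, the observed pairs of its base, the pair $(y_v,i)$ and three reader pairs. It also contains the load exactly when $\pi(y_v)=i$, and we then call it *loaded*.

Changing the action at a neutral state only exchanges the names of its two pairs. Changing the action at a reader does not alter the graph. Hence a reader pair has one posterior mean $\alpha_1$ in every loaded component, and one posterior mean $\alpha_0$ in every unloaded component. Put $\Delta=|\alpha_1-\alpha_0|$.

**Lemma 7.** *Suppose $\rho$ gives weight $\rho_o>0$ to each reader, and a common weight to all other states with observed actions. If $\Delta>0$ and $\pi$ maximises $J$ to within $\varepsilon$, then the cut $v\mapsto\pi(y_v)$ is within $\varepsilon/(\rho_o\Delta)$ edges of maximum.*

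*Proof.* Each vertex has one loaded and one unloaded component, and its chosen switch pair lies in the loaded one. So the states other than readers contribute a constant to $J$.

Consider an edge $uv$. If it is uncut, one of its readers gets $\alpha_0$ and the other gets $\alpha_1$, whatever they choose. If it is cut, each reader has a choice between $\alpha_0$ and $\alpha_1$, and their best total is $\alpha_0+\alpha_1+\Delta$. Therefore

$$J(\pi)\le J_0+\rho_o\Delta\cdot\operatorname{cut}(\pi)$$

for a constant $J_0$, with equality when the readers choose optimally. Thus $\max J=J_0+\rho_o\Delta\cdot\operatorname{maxcut}$, and the claim follows. ∎

For a fixed gadget and a simple dataset, $\rho_o$ is a positive constant divided by $N$. The maximum cut has at least $3N/4$ edges. So $\varepsilon=\tfrac34\eta N\rho_o\Delta$ is a constant, and maximising $J$ to within $\varepsilon$ is NP-hard. **To prove Theorem 1 or Theorem 3(ii), it therefore suffices to find one gadget with $\Delta>0$.** If its hub is absorbing, the datasets are complete.

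## C Proofs of Theorem 1 and Corollary 2

Let the base be a single absorbing hub, which is also the port. Set all rewards outside the load to zero. Let $Q_h,Q_o,Q_y$ be the values of the chosen hub pair, one reader pair and the switch pair. Expectations below refer to the posterior of an unloaded component.

**The reader responds to the switch.** After the other pairs are integrated out, the law of $(Q_h,Q_o,Q_y)$ is proportional to

$$\kappa(dh)\;\varphi(z-\gamma h)\,\nu(dz)\;\varphi(y-\gamma h)\,\nu(dy),$$

where $\kappa$ has a positive bounded density with respect to $\nu$.

Reweighting a law that is not a point mass by a strictly increasing function strictly raises the mean of any strictly increasing function. This is Chebyshev's covariance inequality, and we apply it twice. All integrals involved are finite because $\varphi\le1$ and $\nu$ has a finite mean.

Given $Q_h=h$, the law of $Q_o$ is proportional to $e^{\gamma hz/\sigma^2}\varphi(z)\nu(dz)$. So $\mathbb E[Q_o\mid Q_h=h]$ is strictly increasing in $h$. Given $Q_y=y$, the law of $Q_h$ is proportional to $e^{\gamma hy/\sigma^2}$ times a fixed measure equivalent to $\nu$. Since $Q_o$ and $Q_y$ are independent given $Q_h$, the function

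$$\psi(y)=\mathbb E[Q_o\mid Q_y=y]$$

is strictly increasing.

**Some load has an effect.** Put $g(t)=\int\varphi(u-t)\,\nu(du)$. This function is positive, real-analytic and vanishes at infinity. Let the load consist of $k$ neutral states leading directly to the switch, with rational rewards $r_1,\dots,r_k\in[0,1-\gamma]$. Integrating out its $2k$ pairs multiplies the unloaded posterior by

$$\ell(Q_y)=\prod_{j=1}^kg(r_j+\gamma Q_y)^2.$$

Hence

$$\alpha_1-\alpha_0=\frac{\mathbb E[(\psi(Q_y)-\alpha_0)\,\ell(Q_y)]}{\mathbb E[\ell(Q_y)]}.\tag{5}$$

The functions $\ell$ span a subalgebra of $C_0(\mathbb R)$ that vanishes nowhere. It also separates points. Indeed, suppose $y\ne y'$ and $g(r+\gamma y)=g(r+\gamma y')$ for all rational $r\in[0,1-\gamma]$. By analyticity $g$ is then periodic, which is impossible for a positive function vanishing at infinity. By the Stone–Weierstrass theorem, the algebra is dense in $C_0(\mathbb R)$.

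If (5) were zero for every load, the finite signed measure $(\psi(y)-\alpha_0)\Pr(Q_y\in dy)$ would therefore be zero. But $\psi$ is strictly increasing and $Q_y$ is not almost surely constant. So some load has $\Delta>0$, which proves Theorem 1. ∎

**Proof of Corollary 2.** Let the process have mean $\mu$ and marginal variance $\sigma_Q^2$. Take the instances of Theorem 1 for $\mathcal N(\mu,\sigma_Q^2)$, with their constant $\varepsilon$. Define $(\Phi Q)(x)=Q(x)-\gamma Q(x^\pi)$ for $x\in O$. Under prior covariance $K$, the posterior mean is

$$\hat Q_K=\mu\mathbf 1+K\Phi^\top(\Phi K\Phi^\top+\sigma^2I)^{-1}(r-\mu\Phi\mathbf 1).$$

The in-degrees in these instances are bounded, so $\|\Phi\|=O(1)$ uniformly in $N$ and $\pi$. The inverse has norm at most $\sigma^{-2}$. If $\|K-\sigma_Q^2I\|\le\zeta\le1$, the resolvent identity gives $\|\hat Q_K-\hat Q_{\sigma_Q^2I}\|_2=O(\zeta\sqrt n)$. Since $\|\rho\|_2=\sqrt{2/n}$, every $J(\pi)$ changes by $O(\zeta)$.

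Place consecutive states, and the two actions, at least $t$ lengthscales apart. The off-diagonal row sums of $K$ are then at most

$$\sigma_Q^2\Big[(1+e^{-t^2/2})\Big(1+2\sum_{j\ge1}e^{-j^2t^2/2}\Big)-1\Big].$$

This bounds $\|K-\sigma_Q^2I\|$ and tends to zero as $t\to\infty$. For a large constant $t$, every $J(\pi)$ changes by at most $\varepsilon/4$. Maximising the new objective to within $\varepsilon/2$ is then NP-hard. ∎

## D Proof of Theorem 3

**Inert priors.** Every posterior sample satisfies the observed Bellman equations, so $\hat Q^\pi$ does too. If $p$ is inert, $\hat Q^\pi$ also equals $m(s)$ at each chosen unobserved pair. These are the policy evaluation equations of the MDP in (i). Changing the terminal payoffs by at most $\varepsilon/2$ changes every policy's value by at most $\varepsilon/2$. Solving the perturbed MDP proves (i).

**A leaf that matters.** Suppose $p$ is not inert. Then the sink mean of some tree component differs from that of its truncation at depth one. Add the deeper nodes one at a time, in order of depth. At some step we obtain a tree $T$ and a new leaf of depth at least two whose addition changes the sink mean.

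Label the new leaf $0$ and the non-root nodes of $T$ by $1,\dots,t$. Let $f_j(q)$ be the factor of node $j$ in (3). For a vector $k=(k_0,\dots,k_t)$ of non-negative integers, put

$$W_k(q)=p(q)\prod_{j=1}^tf_j(q)^{k_j},\qquad \Lambda(k)=\iint(q-q')\,f_0(q)^{k_0}\,W_k(q)W_k(q')\,dq\,dq'.$$

Then $\Lambda(k)$ is a positive multiple of the difference between the means of the densities proportional to $f_0^{k_0}W_k$ and to $W_k$. In particular, $\Lambda(1,\dots,1)\ne0$.

**Making room for the gadget.** Readers and switches add factors of their own, so we must show that the effect can survive them. Let $\xi$ be the image of the finite signed measure $(q-q')p(q)p(q')\,dq\,dq'$ on $I^2$ under the map

$$(q,q')\mapsto u=\big(f_0(q),\,f_1(q)f_1(q'),\dots,f_t(q)f_t(q')\big).$$

Then $\Lambda(k)=\int u^k\,\xi(du)$, so $\xi\ne0$. Moreover, $\xi$ is carried by a bounded subset of $(0,\infty)^{t+1}$. Hence $u^a\xi\ne0$ for every non-negative integer vector $a$. The even monomials $u^{2l}$ span a dense set of continuous functions on any compact subset of $[0,\infty)^{t+1}$. So for every $a$ there is a non-negative integer vector $l$ with

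$$\Lambda(a+2l)\ne0.$$

Let $j_o$ be a node of depth one in $T$. Let $j_y$ be the parent of node $0$, which is not the root. Take $a_0=0$ and $a_j=2+3\cdot\mathbf 1[j=j_o]+\mathbf 1[j=j_y]$ for $j\ge1$. Choose $l$ as above and put $k=a+2l$. Define the gadget as follows.

- The hub is hanging and represents the root. Each node $j\ge1$ becomes a neutral state with the reward of $j$, leading to the state of its parent. Add $l_j$ further neutral states with the same reward and next state, and no predecessors.
- The reader reward is that of $j_o$. The switch reward is that of $j_y$, and the port is the state of the parent of $j_y$.
- The load consists of $l_0$ neutral states leading directly to the switch, with the reward of node $0$.

Each neutral state other than the hub contributes its factor twice. The three reader pairs contribute $f_{j_o}^3$, and the switch pair contributes $f_{j_y}$. So the sink density is proportional to $W_k$ when unloaded and to $f_0^{k_0}W_k$ when loaded. These have different means. A reader pair's value is its reward plus $\gamma q$, so $\Delta>0$. This proves (ii).

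**Unimodal priors.** Put $I_2=[0,1-\gamma^2]+\gamma^2I$. For $q\in I$, each node of depth at least two has value in $I_2$. If $p$ is constant there, these nodes drop out of (3), and $p$ is inert.

Conversely, let $p$ be inert, continuous and unimodal. Every finite tree with allowed rewards is a component for some dataset and policy: use one state per node. Take two nodes of depth one, with rewards $0$ and $1-\gamma$. The sink density is proportional to

$$\omega(q)=p(q)\,p(\gamma q)\,p(1-\gamma+\gamma q),$$

which is positive on $I$. Call its mean $\bar q$.

Every rational $R\in[0,1-\gamma^2]$ equals $R(x)$ for a leaf $x$ attached to one of these two nodes. Attaching $k$ such leaves and using inertness gives

$$\int_I(q-\bar q)\,\omega(q)\,p(R+\gamma^2q)^k\,dq=0\qquad(k=0,1,2,\dots).$$

By the Weierstrass theorem, the image of $(q-\bar q)\omega(q)\,dq$ under $q\mapsto p(R+\gamma^2q)$ is the zero measure. For $\tau>0$, write $\{p>\tau\}=(x_-,x_+)$. Then

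$$\int_{U_R}(q-\bar q)\,\omega(q)\,dq=0,\qquad U_R=I\cap\Big(\frac{x_--R}{\gamma^2},\frac{x_+-R}{\gamma^2}\Big).\tag{6}$$

By continuity, (6) holds for all real $R\in[0,1-\gamma^2]$.

Suppose $p$ is not constant on $I_2$, and choose $\tau$ strictly between two of its values there. Then $x_-$ or $x_+$ lies in $I_2$. Since $I$ is open, the corresponding point $(x_\pm-R)/\gamma^2$ lies in $I$ for some $R\in[0,1-\gamma^2)$. For this $R$, the interval $U_R$ is non-empty. A small increase in $R$ keeps it non-empty, moves one endpoint strictly left, and does not move the other right. The mean of $\omega$ on $U_R$ therefore strictly decreases. But (6) says that this mean is always $\bar q$. This contradiction proves (iii). ∎

## E Proofs for Gaussian Priors

### E.1 Upper bounds in Theorem 4

Let $\lambda>0$. The case $\lambda=0$ follows by taking limits. Work on one component, with $\Phi$ as in Appendix C. The posterior mean minimises $\|\Phi Q-r\|^2+\lambda\|Q-\mu\mathbf 1\|^2$. Since $\Phi Q^\pi=r$,

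$$Q^\pi-\hat Q^\pi=\lambda G\,(Q^\pi-\mu\mathbf 1),\qquad G=(\Phi^\top\Phi+\lambda I)^{-1}.\tag{7}$$

The matrix $\Phi^\top\Phi+\lambda I$ is positive definite with non-positive off-diagonal entries, so $G$ is entrywise non-negative. As $0\le Q^\pi-\mu\le B$, the Cauchy–Schwarz inequality gives

$$0\le Q^\pi(x)-\hat Q^\pi(x)\le B\lambda(G\mathbf 1)_x\le B\lambda\sqrt{G_{xx}\cdot\mathbf 1^\top G\mathbf 1}.$$

A component has at most $n+1$ pairs and $G\preceq I/\lambda$. This gives the bound $B\sqrt{n+1}$.

A supported component has at most $n$ pairs. On it, $\Phi^{-1}$ is non-negative with row sums $H$, and $G\preceq\Phi^{-1}\Phi^{-\top}$. Thus $G_{xx}\le H^2$ and $\mathbf 1^\top G\mathbf 1\le\min\{n^2H^2,\,n/\lambda\}$. This gives the bound $BH^2b(\lambda n)$.

### E.2 A nearly extremal load

Let the base be a single hub, and let every reward equal $1-\gamma$, so that $Q^\pi\equiv1$. Put $\theta=\lambda$ if the hub is absorbing and $\theta=1$ if it is hanging.

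**Lemma 8.** *For $0<\lambda\le\lambda_1$ and every integer $M\ge1$, there is an explicit load with at most $CM$ states for which*

$$\alpha_0-\alpha_1\ge\frac{cB\,b(\theta M)}{(2+\theta M)^{C\sqrt\lambda}\log(2+\theta M)}.$$

*Loading also strictly lowers the posterior mean of the switch pair. For hanging hubs, the displayed bound holds at $\lambda=0$ as well.*

*Proof.* **The load.** Take $\lambda_1\le1$. Put $w=\min\{M,\lceil1/\theta\rceil\}$, and let $L\ge1$ be the largest integer with $w\gamma^{-2(L-1)}\le M$. Then

$$\theta w\le2,\qquad \theta w\gamma^{-L}\ge\theta\sqrt{wM}\ge b(\theta M),\qquad L\le C\log(2+\theta M).\tag{8}$$

The last bound uses $M/w\le\max\{1,\theta M\}$.

For $1\le j\le L$, layer $j$ has $n_j$ neutral states, where $n_j/w$ is the largest power of two not exceeding $\gamma^{-2j}$. Thus

$$w/2<n_j\gamma^{2j}\le w.$$

Layer 1 leads to the switch. Each state of layer $j<L$ has exactly $n_{j+1}/n_j$ predecessor states in layer $j+1$. There are at most $w\gamma^{-2L}/(1-\gamma^2)\le CM$ states in total.

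**Eliminating the load.** By (7), $\hat Q^\pi=\mathbf 1-Be$, where $e=\lambda G\mathbf 1$ minimises

$$\|\Phi e\|^2+\lambda\|e\|^2-2\lambda\mathbf 1^\top e.$$

Let $y$ be the loaded switch pair, $\mathcal L$ the set of load pairs, and $j(x)$ the layer of $x$. For vectors on $\mathcal L\cup\{y\}$, define

$$\mathcal E(u,v)=\sum_{x\in\mathcal L}\big[(u_x-\gamma u_{x^\pi})(v_x-\gamma v_{x^\pi})+\lambda u_xv_x\big].$$

Let $u$ minimise $\mathcal E(u,u)$ subject to $u_y=1$. Then $\mathcal E(u,v)=0$ whenever $v_y=0$. Write $e=e_yu+v$ on the load and minimise over $v$. The load terms become

$$Ae_y^2-2Fe_y+\text{const},\qquad A=\mathcal E(u,u),\qquad F=\lambda\sum_{x\in\mathcal L}u_x.$$

**Estimating $A$ and $F$.** For $x\in\mathcal L$, let $K_x$ be $\lambda$ plus the minimum, given $u_x=1$, of the terms of $\mathcal E(u,u)$ indexed by pairs strictly upstream of $x$. Then $u_x$ minimises $(u_x-\gamma u_{x^\pi})^2+K_xu_x^2$, so

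$$u_x=\gamma u_{x^\pi}/(1+K_x).$$

At distance $i$ upstream of $x$ there are at most $2n_{j(x)+i}/n_{j(x)}\le4\gamma^{-2i}$ pairs. Give them the trial value $\gamma^i(1-i/k)_+$, with $k=\lceil\lambda^{-1/2}\rceil$. This shows

$$K_x\le\lambda+4k(k^{-2}+\lambda)\le13\sqrt\lambda.$$

Therefore $\gamma^{j(x)}e^{-13\sqrt\lambda\,j(x)}\le u_x\le\gamma^{j(x)}$.

Now take $v_x=\gamma^{j(x)}$ and $v_y=1$. Since $(u-v)_y=0$, we have $A=\mathcal E(u,v)=\lambda\sum_{x\in\mathcal L}\gamma^{j(x)}u_x$. Counting only the $2n_L$ pairs of the last layer in $F$, we obtain

$$A\le\gamma F,\qquad A\le2\lambda wL,\qquad F\ge\lambda w\gamma^{-L}e^{-13\sqrt\lambda L}.\tag{9}$$

**The effect at the hub.** Let $G^0$ and $e^0=\lambda G^0\mathbf 1$ refer to the unloaded component, which has at most six pairs. On these pairs, the loaded vector satisfies

$$(G^0)^{-1}e=\lambda\mathbf 1+(F-Ae_y)\mathbf 1_y,$$

where $\mathbf 1_y$ is the indicator of $y$. Solving first for $e_y$ gives

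$$e_x-e_x^0=G^0_{xy}\,\frac{F-Ae_y^0}{1+AG^0_{yy}}.\tag{10}$$

Let $o$ be a reader pair, and let $\lambda\to0$.

- For an absorbing hub, $G^0\to\Phi^{-1}\Phi^{-\top}$, whose $(o,y)$ entry is $\gamma^2H^2$. Also $e^0\to0$.
- For a hanging hub, $\lambda G^0$ tends to the orthogonal projection onto $\ker\Phi$. This kernel is spanned by $(1,\gamma,\gamma,\gamma,\gamma)$, with the hub first. So $\lambda G^0_{oy}$ and $\lambda G^0_{yy}$ tend to $\gamma^2/(1+4\gamma^2)$, and $e_y^0\to(\gamma+4\gamma^2)/(1+4\gamma^2)<1$.

In both cases, a small enough $\lambda_1$ ensures

$$\lambda G^0_{oy}\ge c\theta,\qquad \lambda G^0_{yy}\le C\theta,\qquad e_y^0\le1.$$

By (9), $F-Ae_y^0\ge(1-\gamma)F>0$. Taking $x=y$ in (10) proves the claim about the switch pair. Taking $x=o$ gives

$$\alpha_0-\alpha_1=B(e_o-e_o^0)\ge\frac{cB\,\theta w\gamma^{-L}e^{-13\sqrt\lambda L}}{1+\theta wL}.$$

Now apply (8). For hanging hubs the load does not depend on $\lambda$, so the bound passes to $\lambda=0$. ∎

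### E.3 Consequences

**Lower bounds in Theorem 4.** Apply the construction of Appendix B to the complete graph on four vertices. Take $M=\lfloor n/C'\rfloor$, with $C'=C'(\gamma)$ large enough that at most $n$ pairs are observed. By Appendix E.1, $\alpha_0\le1$. So a loaded reader pair has bias $1-\alpha_1\ge\alpha_0-\alpha_1$. The function $b$ is concave with $b(0)=0$, and hence

$$b(\theta M)\ge(M/n)\,b(\theta n).\tag{11}$$

Lemma 8 now gives (4). ∎

**Proof of Theorem 5.** Given a 3-regular graph with $N$ vertices, put $n=2N^k$, where $k\ge\max\{2,6/\delta\}$ is a fixed integer. Use absorbing hubs for (i) and hanging hubs for (ii). Take the load of Lemma 8 for $\lambda(n)$ and $M=\lfloor n/(C'N)\rfloor$, with $C'$ large enough that at most $n$ pairs are observed. Add isolated absorbing neutral states until exactly $n$ pairs are observed. These contribute a constant to $J$.

List each of the $6N$ reader transitions $\lceil n/N\rceil$ times, and every other transition once. The list has length at most $13n$, so $\rho_o\ge1/(7N)$. The construction takes polynomial time. By Lemma 8 and (11), for large $N$,

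$$\rho_o\Delta\ge\frac{cB\,b(\theta n)}{N^2\,(2+n)^{C\sqrt\lambda}\log(2+n)}.$$

Choose $\lambda_0\le\lambda_1$ with $C\sqrt{\lambda_0}\le\delta/3$. Since $N^2\le n^{\delta/3}$, the right side exceeds $B\,b(\theta n)\,n^{-\delta}$ for large $N$. By Lemma 7, a policy of the stated accuracy gives a cut that is less than one edge from maximum, and hence a maximum cut. ∎

**Proof of Corollary 6.** Decrease $\lambda_1$ so that the exponent $C\sqrt\lambda$ in (4) and Lemma 8 is at most $1/4$.

(i) By Theorem 4, $\lambda\le\varepsilon/(BH^2n)$ suffices. Conversely, take $\lambda=C_1\varepsilon/(Bn)$ for a constant $C_1\ge1$. This is at most $\lambda_1$ once $n\ge C_1/\lambda_1$. Then $t=\lambda n\le C_1$, so $b(t)\ge t/\sqrt{C_1}$. The bias (4) is at least

$$\frac{c\sqrt{C_1}}{(2+C_1)^{1/4}\log(2+C_1)}\,\varepsilon,$$

which exceeds $\varepsilon$ for a large enough $C_1=C_1(\gamma)$.

(ii) Take one absorbing hub, one switch with both actions leading to it, and the load of Lemma 8 with $M=\lfloor n/C'\rfloor$. Add two readers whose action 0 leads to the hub. All these rewards are $1-\gamma$. Action 1 of each reader has reward $0$ and leads to an absorbing state of reward $0$.

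For every policy, the hub's component is the loaded component of Lemma 8, with the unchosen switch pair in place of the third reader pair. So action 0 of a reader has true value $1$ and posterior mean $\alpha_1\le1-(\alpha_0-\alpha_1)$. This is negative when $\lambda n$ exceeds a large constant. Action 1 has true value $0$ and, as $\mu=0$, posterior mean $0$. Readers have positive weight and no predecessors, so every maximiser of $J$ takes action 1.

(iii) Use the complete graph on four vertices, absorbing hubs and $M=1$. Under any policy, the chosen pair at a switch is loaded and the other pair is unloaded. By Lemma 8, the chosen pair has strictly smaller posterior mean. ∎
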